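# On the width of credible annuli in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In regression with a regular design and noise level $\sigma$, the posterior for a Brownian motion prior lives on an annulus around its mean, with radius of order $n^{-1/4}$ and radial standard deviation asymptotic to $\sigma/(2\sqrt n)$. We determine how much thinner another prior can make this annulus. The radius is kept asymptotically the same at every noise level, and the regression function is drawn from the prior. If the prior covariance is at most that of Brownian motion, the constant $1/2$ can be lowered to $((\sqrt2-1)/2)^{1/2}$ and no further. An explicit non-Gaussian process attains this value. Without the covariance restriction, the same constant is optimal in a mean square sense, in the worst case over an interval of noise levels. At almost every single noise level, however, the smallest width for unrestricted priors depending on $n$ is $n^{-1}$, up to a logarithmic factor.

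## 1 Introduction

Suppose that we observe

$$X_i=\theta(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n,$$

with independent $N(0,\sigma^2)$ errors. Put a prior on $\theta$, let $\hat\theta$ be the posterior mean, and write $\|f\|_n^2=n^{-1}\sum f^2(t_i)$. A $(1-\alpha)$-credible annulus of radius $r$ and half-width $w$ is a set

$$\{\theta:\ |\,\|\theta-\hat\theta\|_n-r|\le w\}$$

of posterior mass at least $1-\alpha$. Let $w_n(\alpha)$ be the infimum of the possible half-widths. The radius may depend on the data.

Van Zanten (2010, Theorem 4.7 and Corollary 4.8) found the asymptotic form of such annuli for Brownian motion and Ornstein–Uhlenbeck priors. He uses $L^2$-norms on subintervals. In the present norm, the result for standard Brownian motion reads

$$r^2\sim\frac{\sigma}{2\sqrt n},\qquad w_n(\alpha)\sim\frac12\,\frac{\sigma z_{\alpha/2}}{\sqrt n},\tag{1.1}$$

where $z_{\alpha/2}$ is the upper $\alpha/2$-quantile of $N(0,1)$. His width depends neither on the drift nor on the diffusion coefficient of the prior. This suggests that it might be unavoidable for a posterior that contracts at the Brownian rate.

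We show that there is an unavoidable width, but that it is smaller than the one in (1.1). Set

$$\kappa=\Big(\frac{\sqrt2-1}{2}\Big)^{1/2}=0.455\ldots$$

We consider priors that do not depend on $\sigma$ and produce the radius in (1.1) for every $\sigma$. If the prior covariance is at most that of Brownian motion, then

$$\sqrt n\,w_n(\alpha)\ge\kappa\sigma z_{\alpha/2}-o_{\mathbb P}(1).$$

This comes from a convolution theorem: however the squared distance is centred, its limit law has a Gaussian factor of a known variance. Equality is attained by a process that does not depend on $n$. It is obtained from the Brownian bridge by fixing the energy of the path in narrow frequency bands.

We then drop the covariance restriction. A finite sample inequality bounds the posterior variance of $\|\theta-\hat\theta\|_n^2$ from below in terms of the Bayes risk, and it leads to the same constant when $\sigma$ ranges over an interval. For a single $\sigma$ the answer is different. The width is at least of order $n^{-1/2}$ if the covariance is at most a multiple of the Brownian one. In general it is at least of order $n^{-1}$, and a sequence of priors achieves $n^{-1}\log n$ for almost every $\sigma$.

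All probabilities refer to the joint law of $\theta$ and the data. We make no claims about coverage of a fixed regression function.

The closest earlier results, besides Van Zanten's, are the limit theorems of Cox (1993) and Freedman (1999) for the squared distance to the posterior mean. They concern given Gaussian priors. The mean posterior variance of the squared error is also studied by Koumpis and Kalogerias (2021), who fix the prior and vary the estimator. Choosing the radius amounts to estimating a loss, and identity (4.2) below is a Bayesian counterpart of the second order formulas of Stein (1981) and Bellec and Zhang (2021). We know of no earlier sharp bound on the width over a class of non-Gaussian priors.

Several of our tools are borrowed. The convolution argument is modelled on Hájek (1970). Adding a weak extra observation to regularize a posterior is a standard device in mean field models, see Barbier and Macris (2019). That spherical signals can reduce second order fluctuations is known in channel coding, see Polyanskiy, Poor and Verdú (2010). Our last example uses the random coding and soft covering arguments of Shannon (1948) and Han and Verdú (1993).

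Section 2 gives the conditions on the priors and collects facts about Gaussian noise. Section 3 contains the sharp lower bound and the prior attaining it. Priors with larger covariance are treated in Section 4.

## 2 Setting and preliminaries

### 2.1 Conditions on the priors

Let $\Pi_n$ be priors on $C[0,1]$ with $\mathbb E\|\theta\|_n^2<\infty$. They may depend on $n$, but not on $\sigma$. We use two conditions.

**(R)** For every $\sigma>0$, $\ \mathbb E\big|\sqrt n\,\|\theta-\hat\theta\|_n^2-\sigma/2\big|\to0$.

**(C$_K$)** For every $n$, $\ (\operatorname{Cov}(\theta(t_i),\theta(t_j)))_{i,j}\le K\,(t_i\wedge t_j)_{i,j}$ in the positive semidefinite order.

On the event $\{w_n(\alpha)<c\}$ there is a credible annulus of half-width $c$ with a rational radius. Hence $w_n(\alpha)$ is measurable, and such a radius can be chosen measurably. Constants denoted by $C$ or $c$ in estimates may depend on $\sigma$ and $K$, but not on $n$.

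### 2.2 Estimation in Gaussian noise

Let $Y$ be a square integrable random vector. An *observation with precision $t$* is a vector $Y+t^{-1/2}\xi$, with $\xi$ standard normal and independent of $Y$. Different observations have independent noises, so their precisions add. Let $\Sigma_t$ be the posterior covariance given such an observation, and let $M(t)=\mathbb E\operatorname{tr}\Sigma_t$ be the Bayes risk. With $I(\cdot\,;\cdot)$ denoting mutual information,

$$I(Y;Y+t^{-1/2}\xi)=\frac12\int_0^tM(u)\,du,\tag{2.1}$$

$$M(s)-M(t)=\int_s^t\mathbb E\operatorname{tr}\Sigma_u^2\,du,\qquad 0<s<t.\tag{2.2}$$

The first formula is due to Guo, Shamai and Verdú (2005). For the second, see Payaró and Palomar (2009). It is the Itô isometry for the filtering equation $dm_t=\Sigma_t\,d\tilde B_t$, where $m_t$ is the posterior mean and $\tilde B$ the innovation process.

For $X=Y+\xi$ we write $p(x)$ for the density of $X$, and $m(x)$ and $\Sigma(x)$ for the posterior mean and covariance. We put $L=|Y-m(X)|^2$. Differentiation under the integral gives $\nabla m=\Sigma$ and $\nabla\log p(x)=m(x)-x$. Since $Y-m(X)=\mathbb E(\xi\mid X)-\xi$, we have for $q\ge1$

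$$\|Y-m(X)\|_{L^q}\le2\min(\|Y\|_{L^q},\|\xi\|_{L^q}).\tag{2.3}$$

If $X'=Y+\xi'$ is a second observation, then

$$\eta=(X-X')/2\sim N(0,I/2)\quad\text{is independent of }(Y,X+X').\tag{2.4}$$

Unless stated otherwise, we apply this with $Y=(\theta(t_i)/\sigma)_{i\le n}$ and with $X$ the data divided by $\sigma$. Then $L=n\sigma^{-2}\|\theta-\hat\theta\|_n^2$, and (R) gives

$$M(t)/\sqrt n\to1/(2\sigma\sqrt t),\qquad t>0.\tag{2.5}$$

Let $S=\sigma^{-2}(t_i\wedge t_j)_{i,j}$, $W_t=S(I+tS)^{-1}$ and $W=W_1$. The eigenvalues of $S$ are $(4n\sigma^2\sin^2\frac{(2k-1)\pi}{4n+2})^{-1}$, $k\le n$. For continuous $f$ with $|f(\lambda)|\le C\lambda$, dominated convergence therefore gives

$$\frac{\operatorname{tr}f(W)}{\sqrt n}\to\frac1{\pi\sigma}\int_0^\infty f\Big(\frac1{1+x^2}\Big)dx.$$

In particular,

$$\frac{\operatorname{tr}W_t}{\sqrt n}\to\frac1{2\sigma\sqrt t},\qquad\frac{\operatorname{tr}W^3(I+W)^{-1}}{\sqrt n}\to\frac1{\pi\sigma}\int_0^\infty\frac{dx}{(1+x^2)^2(2+x^2)}=\frac{\sqrt2-1}{4\sigma}=:v.\tag{2.6}$$

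**Example 2.1** (Brownian motion)**.** Here $Y-m(X)\sim N(0,W)$ under the posterior. So $L$ is asymptotically normal with mean $\operatorname{tr}W\sim\sqrt n/(2\sigma)$ and variance $2\operatorname{tr}W^2\sim\sqrt n/(2\sigma)$. This gives (R) and (1.1).

## 3 The optimal constant

### 3.1 The lower bound

**Theorem 3.1.** *Assume (R) and (C$_1$), and let $\sigma>0$. For any statistics $\varphi_n$, every weak limit point of*

$$n^{3/4}\big(\|\theta-\hat\theta\|_n^2-\varphi_n\big)$$

*is the convolution of $N(0,(\sqrt2-1)\sigma^3)$ with a probability measure. Moreover, for $\alpha\in(0,1)$ and $c<\kappa\sigma z_{\alpha/2}$,*

$$\mathbb P(\sqrt n\,w_n(\alpha)<c)\to0.$$

*Proof.* After a translation we may assume that $\mathbb EY=0$. Define

$$G=W(I-W)(I+W)^{-1},\qquad H=W^2(I+W)^{-1},$$

$$T_n=n^{-1/4}\big(\langle GY,\xi\rangle-\langle H\xi,\xi\rangle+\operatorname{tr}H\big).$$

We have $G+2H=W$. Substituting $\xi=X-Y$ shows that $n^{1/4}T_n$ is the sum of $\langle Y,WX\rangle$, a function of $X$ and a function of $Y$.

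Let $h=m(X)-WX$. By Lemma 3.2 below, $\mathbb E|h|^2=o(\sqrt n)$. Choose $\beta_n\to0$ so slowly that $\mathbb E|h|^2/\beta_n=o(\sqrt n)$, and let $Z$ be an observation with precision $\beta_n$. Then $\mathbb E\langle Z-Y,h\rangle^2=o(\sqrt n)$. Since

$$L=|Y|^2+|m(X)|^2-2\langle Y,WX\rangle-2\langle Y,h\rangle,$$

there are measurable functions $a_n$ and $b_n$ such that

$$U_n:=n^{-1/4}(L-n\sigma^{-2}\varphi_n)=-2T_n+R_n+o_{\mathbb P}(1),\qquad R_n=a_n(X,Z)+b_n(Y).$$

Let $A_n$ be events determined by $X$, and fix $s\in\mathbb R$ and $k\in\mathbb N$. Let $B$ be a $k$th root of unity nearest to $e^{isb_n(Y)}$. Apply Lemma 3.3 to $f_n=1_{A_n}e^{isa_n}B$, and then let $k\to\infty$. With $T\sim N(0,v)$ independent of everything else, we obtain

$$\mathbb E1_{A_n}e^{isU_n}-\mathbb E1_{A_n}e^{is(R_n-2T)}\to0.\tag{3.1}$$

If $U_n$ converges weakly along a subsequence, then $R_n$ is tight along it. The first assertion follows from (3.1) with $A_n$ the whole space, because $4v\sigma^4=(\sqrt2-1)\sigma^3$.

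By Fourier inversion and dominated convergence, (3.1) remains true with any smooth compactly supported function in place of the exponential. Among intervals of a given length, the centred one has the largest probability under the law of $T$. Hence, for every $x>0$,

$$\mathbb P(A_n,\ |U_n|\le x)\le\mathbb P(A_n)\,\mathbb P(2|T|\le x)+o(1).\tag{3.2}$$

Now take $A_n=\{\sqrt n\,w_n(\alpha)<c\}$. On $A_n$, let $\varphi_n$ be the squared radius of a credible annulus of half-width $c/\sqrt n$. If $\theta$ lies in this annulus, then by (R),

$$|U_n|\le c\sigma^{-2}n^{1/4}\big(2\|\theta-\hat\theta\|_n+cn^{-1/2}\big)=2\sqrt v\,\frac c{\kappa\sigma}+o_{\mathbb P}(1).$$

Choose $z$ with $c/(\kappa\sigma)<z<z_{\alpha/2}$. Then (3.2) gives

$$(1-\alpha)\mathbb P(A_n)\le(2\Phi(z)-1)\mathbb P(A_n)+o(1),$$

where $\Phi$ is the standard normal distribution function. This forces $\mathbb P(A_n)\to0$. □

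In the two lemmas we assume (R), (C$_1$) and $\mathbb EY=0$. Further, $Z$ is an observation with precision $\beta_n\to0$, and $B=B_n(Y)$ takes at most $k$ values, with $k$ fixed. The first lemma says that the posterior mean is nearly linear, even with this extra information.

**Lemma 3.2.** *If $X^{(t)}$ is an observation with fixed precision $t>0$, then*

$$\mathbb E\big|\mathbb E(Y\mid X^{(t)},Z,B)-tW_tX^{(t)}\big|^2=o(\sqrt n).$$

*The same holds if $Z$ or $B$ is omitted.*

*Proof.* Let $M_B\le M$ be the Bayes risk when $B$ is known. By orthogonality and (C$_1$), the left side equals

$$\mathbb E|Y-tW_tX^{(t)}|^2-M_B(t+\beta_n)\le\operatorname{tr}W_t-M_B(t+\beta_n).$$

Formula (2.1) and the chain rule give $\int_0^u(M-M_B)=2I(B;X^{(u)})\le2\log k$ for all $u$. Both risks are nonincreasing. So for fixed $\epsilon>0$ and large $n$,

$$M_B(t+\beta_n)\ge\frac1\epsilon\int_{t+\epsilon}^{t+2\epsilon}M_B(u)\,du\ge M(t+2\epsilon)-\frac{2\log k}\epsilon.$$

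Use (2.5) and (2.6), and let $\epsilon\to0$. The last assertion follows from Jensen's inequality. □

**Lemma 3.3.** *We have $T_n\Rightarrow N(0,v)$. If $f_n=f_n(X,Z,B)$ is complex valued with $|f_n|\le1$, then for every $s\in\mathbb R$,*

$$\mathbb Ee^{isT_n}f_n-e^{-s^2v/2}\,\mathbb Ef_n\to0.$$

*Proof.* We first show that $|GY|^2$ concentrates. With $J=G^2(I-W)^{-1}$ we have

$$\mathbb E\big(\langle Y-WX,JX\rangle\mid Y\big)=|GY|^2-\operatorname{tr}G^2S,\qquad\mathbb E|JX|^2\le\operatorname{tr}J^2(I+S)\le\operatorname{tr}W.$$

Let $B'$ be the sign of $|GY|^2-\operatorname{tr}G^2S$. By Cauchy–Schwarz and Lemma 3.2,

$$\mathbb E\big||GY|^2-\operatorname{tr}G^2S\big|=\mathbb EB'\langle\mathbb E(Y\mid X,B')-WX,JX\rangle=o(\sqrt n).$$

Since $G^2S+2H^2=W^3(I+W)^{-1}$, it follows that

$$\operatorname{Var}(T_n\mid Y)=n^{-1/2}(|GY|^2+2\operatorname{tr}H^2)\xrightarrow{\mathbb P}v.\tag{3.3}$$

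Given $Y$, the variable $T_n$ is a centred quadratic polynomial in $\xi$, and the matrix of its quadratic part has norm at most $n^{-1/4}$. Diagonalizing $H$ and expanding the characteristic function gives $T_n\Rightarrow N(0,v)$.

Next we exhibit $T_n$ as the score of a perturbation of the data. Fix $u\ne0$, put $\tau=un^{-1/4}$, and with $X'$ as in (2.4) define

$$\delta=W\big(Y-W_2(X+X')\big)=GY-H\xi-H\xi',\qquad\tilde X=X+\tau\delta.$$

Given $Y$, the law of $\tilde X-Y$ is $N(\mu,I+\Gamma)$, where $\mu=\tau GY$ and $\Gamma=-2\tau H+2\tau^2H^2$. Let $\Lambda_n$ be its density relative to $N(0,I)$, evaluated at $\xi$. We have $\|\Gamma\|\to0$, $\operatorname{tr}\Gamma^2=O(1)$ and $|\mu|=O_{\mathbb P}(1)$. Expanding the Gaussian density and using (3.3), we find

$$\begin{aligned}\log\Lambda_n&=\langle\mu,\xi\rangle-\tfrac12|\mu|^2+\tfrac12(\langle\Gamma\xi,\xi\rangle-\operatorname{tr}\Gamma)-\tfrac14\operatorname{tr}\Gamma^2+o_{\mathbb P}(1)\\&=uT_n-u^2v/2+o_{\mathbb P}(1).\end{aligned}\tag{3.4}$$

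The main point is that the perturbation cannot be detected from $(\tilde X,Z,B)$. Put $D=(X+X',Z,B)$, and let $\mathcal K_n$ be the Kullback–Leibler divergence of the law of $(D,\eta+\tau\delta)$ from that of $(D,\eta)$. By (2.4), $\eta$ is independent of $(D,\delta)$. Apply (2.1) to $\delta$, conditionally on $D$, and use that the risk is nonincreasing. This gives

$$\mathcal K_n=\tau^2\mathbb E|\delta|^2-I(\delta;\eta+\tau\delta\mid D)\le\tau^2\,\mathbb E\big|\mathbb E(\delta\mid D,\eta+\tau\delta)\big|^2.$$

Given $D$, observing $\eta+\tau\delta$ is equivalent to observing $\eta+\tau WY$. The latter can be simulated from an observation $Z'$ with precision $2\tau^2$, by adding independent $N(0,(I-W^2)/2)$ noise to $\tau WZ'$. Hence, by Jensen's inequality and Lemma 3.2 with $t=2$,

$$\mathcal K_n\le\tau^2\,\mathbb E\big|\mathbb E(Y\mid D,Z')-W_2(X+X')\big|^2\to0.$$

Since $X=(X+X')/2+\eta$, Pinsker's inequality now gives

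$$\mathbb E\Lambda_nf_n-\mathbb Ef_n=\mathbb Ef_n(\tilde X,Z,B)-\mathbb Ef_n(X,Z,B)\to0.$$

Let $(T,F)$ be a weak limit point of $(T_n,f_n)$. The $\Lambda_n$ are nonnegative with mean one, and by (3.4) their weak limit also has mean one. They are thus uniformly integrable, and we obtain $\mathbb Ee^{uT}F=e^{u^2v/2}\mathbb EF$ for all real $u$. Both sides are entire functions of $u$, so we may take $u=is$. □

### 3.2 A prior that attains the bound

Divide the positive integers into consecutive blocks $I_1,I_2,\dots$ of sizes $d_j=4+\lfloor\log j\rfloor$, and put $k_j=\max I_j$. Let the vectors $(\zeta_k)_{k\in I_j}$ be independent and uniform on the spheres of radius $\sqrt{d_j}$. With $e_k(t)=\sqrt2\sin(k\pi t)$, define

$$\theta(t)=\sum_{j\ge1}\frac1{\pi k_j}\sum_{k\in I_j}\zeta_ke_k(t).\tag{3.5}$$

The even moments of $\zeta_k$ are at most those of $N(0,1)$. By rotation invariance within the blocks,

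$$\mathbb E\exp\Big(\sum u_k\zeta_k\Big)\le\exp\Big(\frac12\sum u_k^2\Big).\tag{3.6}$$

The covariance of (3.5) is at most $\sum(\pi k)^{-2}e_k(s)e_k(t)=s\wedge t-st$ in the positive semidefinite order, so (C$_1$) holds. By (3.6) and Kolmogorov's criterion, the process has a version that is Hölder continuous of every order below $1/2$. Let $\Pi^*$ be its law.

For any prior we write

$$V_n(\sigma)=\mathbb E\operatorname{Var}\big(\|\theta-\hat\theta\|_n^2\mid X\big).$$

**Theorem 3.4.** *The prior $\Pi^*$ satisfies (R) and (C$_1$). For every $\sigma>0$ there are statistics $r_n$ such that the posterior law of*

$$\sqrt n\,(\|\theta-\hat\theta\|_n-r_n)$$

*converges weakly, in probability, to $N(0,\kappa^2\sigma^2)$. Consequently $\sqrt n\,w_n(\alpha)\xrightarrow{\mathbb P}\kappa\sigma z_{\alpha/2}$. Moreover, $n^{3/2}V_n(\sigma)\to(\sqrt2-1)\sigma^3$, locally uniformly in $\sigma>0$.*

*Proof.* The argument applies unchanged along sequences $\sigma_n\to\sigma>0$, which gives the local uniformity.

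Put $f_k=n^{-1/2}(e_k(t_i))_{i\le n}$. The vectors $f_1,\dots,f_{n-1}$ are orthonormal. Further, $f_k=\pm f_l$ if $k\equiv\pm l$ modulo $2n$, and $f_k=0$ if $n$ divides $k$. We have $Y=\sum b_k\zeta_kf_k$, where $b_k^2=s_j:=n/(\pi\sigma k_j)^2$ for $k\in I_j$. Let $k_*$ be the largest $k_j$ below $n$. Write $Y=Y^\circ+\omega$, where $Y^\circ$ consists of the terms with $k\le k_*$.

We first treat the model in which $\omega$ is absent. Let $\mathbb P^\circ$ be the law of $(Y^\circ,X)$ in that model and $m^\circ$ its posterior mean. Put

$$e^\circ=Y^\circ-m^\circ(X),\qquad L^\circ=|e^\circ|^2,\qquad\varphi^\circ(X)=\mathbb E^\circ(L^\circ\mid X).$$

Under $\mathbb P^\circ$ the blocks are independent experiments of the type in Lemma 3.5 below. Thus $L^\circ=\sum L_j$, where the $L_j$ are independent, also given $X$.

For the block containing $k=\lceil x\sqrt n/(\pi\sigma)\rceil$ we have $d_j\to\infty$, $s_j\le x^{-2}$ and $s_j\to x^{-2}$. Lemma 3.5, dominated convergence and the integrals in (2.6) give

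$$n^{-1/2}\mathbb E^\circ L^\circ\to\frac1{2\sigma},\qquad n^{-1/2}\mathbb E^\circ(L^\circ-\varphi^\circ)^2\to4v.\tag{3.7}$$

By (2.3), $\|L_j\|_{L^q}\le C_qd_j(s_j\wedge1)$. Hence $\|L^\circ\|_{L^q}=O(\sqrt n)$ and $\sum\mathbb E^\circ L_j^q=O(\sqrt n\log^{q-1}n)$ for every $q\ge1$. In particular,

$$\operatorname{Var}^\circ L^\circ=O(\sqrt n\log n),\qquad\mathbb E^\circ(L^\circ-\varphi^\circ)^4=O(n).\tag{3.8}$$

The posterior variance $\sum\operatorname{Var}^\circ(L_j\mid X)$ has variance at most $\sum\mathbb E^\circ L_j^4=o(n)$, so it equals $(4v+o_{\mathbb P}(1))\sqrt n$. The same bound verifies Lyapunov's condition under the posterior. Therefore the posterior law of $n^{-1/4}(L^\circ-\varphi^\circ)$ tends to $N(0,4v)$ in $\mathbb P^\circ$-probability.

Now we restore $\omega$. For each $l$, the sum of $b_k^2$ over $k>k_*$ with $k\equiv\pm l$ modulo $2n$ is at most $C/n$. By (3.6),

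$$\mathbb Ee^{\langle u,\omega\rangle}\le e^{C|u|^2/(2n)}.\tag{3.9}$$

Let $\omega'$ be an independent copy of $\omega$. The density of $\xi+\omega$ relative to $N(0,I)$ has second moment

$$\mathbb Ee^{\langle\omega,\omega'\rangle}\le\mathbb Ee^{C|\omega|^2/(2n)}=\mathbb Ee^{\sqrt{C/n}\,\langle\xi,\omega\rangle}\le\mathbb Ee^{C^2|\xi|^2/(2n^2)}=1+O(1/n).$$

Since $\omega$ is independent of $Y^\circ$, every function $F$ of $(Y^\circ,X)$ satisfies

$$|\mathbb EF-\mathbb E^\circ F|\le Cn^{-1/2}(\operatorname{Var}^\circ F)^{1/2}.\tag{3.10}$$

So the two joint laws merge in total variation, and the conditional laws given $X$ do so in probability. The posterior limit for $L^\circ$ thus holds under $\mathbb P$. By (3.8) and (3.10), so do (3.7) and the bounds $\|e^\circ\|_{L^q}=O(n^{1/4})$.

It remains to compare $L$ with $L^\circ$. Put $h=\mathbb E(e^\circ\mid X)$ and $\tilde\omega=\omega-\mathbb E(\omega\mid X)$. Then $e^\circ-h=Y^\circ-\mathbb E(Y^\circ\mid X)$ and $L=|e^\circ-h+\tilde\omega|^2$. Revealing $\omega$ can only reduce the risk for $Y^\circ$, so $\mathbb E|e^\circ-h|^2\ge\mathbb E^\circ L^\circ$. Hence

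$$\mathbb E|h|^2\le\mathbb EL^\circ-\mathbb E^\circ L^\circ=O(n^{-1/4}\log^{1/2}n).$$

All $L^q$-norms of $Q=2|e^\circ|+|h|$ are $O(n^{1/4})$. It follows that

$$\mathbb E(|e^\circ-h|^2-L^\circ)^2\le\mathbb E|h|^2Q^2\le n^{5/8}\mathbb E|h|^2+\mathbb EQ^41_{Q^2>n^{5/8}}=o(\sqrt n).$$

Let $P$ be the projection on the span of the $f_k$ with $k\le n^{3/4}$. By (3.9), $\|\tilde\omega\|_{L^4}=O(1)$ and $\|P\tilde\omega\|_{L^4}=O(n^{-1/8})$. Also

$$\|(I-P)(e^\circ-h)\|_{L^4}\le2\|(I-P)Y^\circ\|_{L^4}=O(n^{1/8}).$$

Thus $\|\langle e^\circ-h,\tilde\omega\rangle\|_{L^2}=O(n^{1/8})$. Altogether $\mathbb E(L-L^\circ)^2=o(\sqrt n)$.

We conclude that the posterior law of $n^{-1/4}(L-\varphi^\circ)$ tends to $N(0,4v)$. Both $L/\sqrt n$ and $\varphi^\circ/\sqrt n$ tend to $1/(2\sigma)$ in probability. The former is bounded in $L^2$, so (R) holds. By the delta method, $\sqrt L-\sqrt{\varphi^\circ}$ has posterior limit $N(0,2\sigma v)=N(0,\kappa^2)$, and we take $r_n=\sigma(\varphi^\circ/n)^{1/2}$. The convergence is uniform over intervals, which gives the limit of $w_n(\alpha)$.

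Finally, $\mathbb E\operatorname{Var}(L\mid X)\le\mathbb E(L-\varphi^\circ)^2=(4v+o(1))\sqrt n$. The reverse inequality follows from the posterior limit and Fatou's lemma. □

**Lemma 3.5.** *Let $Y$ be uniform on the sphere of radius $\sqrt{ds}$ in $\mathbb R^d$, $d\ge4$, and let $X=Y+\xi$. Then, for an absolute constant $C$,*

$$\mathbb EL\le d(s\wedge1),\qquad\mathbb E\operatorname{Var}(L\mid X)\le Cd(s\wedge1)^2.$$

*If $d\to\infty$ and $s/(1+s)\to\lambda\in(0,1)$, then*

$$\frac{\mathbb EL}d\to\lambda,\qquad\frac{\mathbb E\operatorname{Var}(L\mid X)}d\to\frac{4\lambda^3}{1+\lambda}.$$

*Proof.* By symmetry $m(x)=g(|x|)x$. The number $g$ is an eigenvalue of $\Sigma=\nabla m$ of multiplicity at least $d-1$. Comparing with the estimators $0$ and $X$, we get

$$0\le(d-1)g\le\operatorname{tr}\Sigma\le\min\big(ds,\mathbb E(|\xi|^2\mid X)\big).$$

This gives the first bound, and also $\mathbb Eg^4\le C(s\wedge1)^4$. Since $|Y|$ is constant, $L-g|\xi|^2$ is a function of $X$. Hence $\mathbb E\operatorname{Var}(L\mid X)\le\mathbb Eg^2(|\xi|^2-d)^2$, and Cauchy–Schwarz gives the second bound.

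Let $U$ be the cosine of the angle between $Y$ and $X$, and put $\bar U=\mathbb E(U\mid X)$. Then $L=ds(1-2\bar UU+\bar U^2)$. The posterior density of $U$ is proportional to $e^{bu}(1-u^2)^{(d-3)/2}$, where $b=\sqrt{ds}\,|X|$ and $b/d\to\sqrt\lambda/(1-\lambda)$ in probability. Laplace's method gives

$$\bar U\xrightarrow{\mathbb P}\sqrt\lambda,\qquad d\operatorname{Var}(U\mid X)\xrightarrow{\mathbb P}\frac{(1-\lambda)^2}{1+\lambda}.$$

The log density has second derivative at most $-(d-3)$, so $\operatorname{Var}(U\mid X)\le1/(d-3)$ by the variance inequality of Brascamp and Lieb (1976). Now apply bounded convergence to $\mathbb E(L\mid X)/d=s(1-\bar U^2)$ and $\operatorname{Var}(L\mid X)/d=4s^2\bar U^2d\operatorname{Var}(U\mid X)$. □

## 4 Priors with larger covariance

### 4.1 A mean square bound

The next inequality holds in every dimension. Let $V(t)$ be the mean posterior variance of the squared error of the posterior mean, given an observation with precision $t$.

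**Theorem 4.1.** *For every square integrable random vector $Y$ and every $t>0$,*

$$V(t)\ge4\,\mathbb E\operatorname{tr}\Sigma_t^2-\frac4t\big(M(t)-M(2t)\big).\tag{4.1}$$

*Proof.* By scaling we may take $t=1$. Put $e=Y-m(X)$, $\rho=X-m(X)$ and $\mu=\mathbb E(e|e|^2\mid X)$. Since $\xi=\rho-e$,

$$\operatorname{Var}(|\xi|^2\mid X)=\operatorname{Var}(L\mid X)-4\langle\mu,\rho\rangle+4\langle\Sigma\rho,\rho\rangle.$$

We have $\nabla p=-p\rho$, $\nabla\rho=I-\Sigma$ and $\sum_i\partial_i\Sigma_{ij}=\mu_j$. Therefore

$$\operatorname{div}(p\Sigma\rho)=p\big(\langle\mu,\rho\rangle-\langle\Sigma\rho,\rho\rangle+\operatorname{tr}\Sigma-\operatorname{tr}\Sigma^2\big).$$

Both $e$ and $\rho=\mathbb E(\xi\mid X)$ have moments of all orders. So the field $p\Sigma\rho$ and its divergence are integrable, and the divergence integrates to zero. This yields

$$\mathbb E\operatorname{Var}(|\xi|^2\mid X)=V(1)+4M(1)-4\,\mathbb E\operatorname{tr}\Sigma^2.\tag{4.2}$$

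Let $\psi(X)=\mathbb E(|\xi|^2\mid X)$, and put $U=|X-Y|^2-\psi(X)$ and $U'=|X'-Y|^2-\psi(X')$. Given $Y$, these are independent and identically distributed, so $\mathbb EUU'\ge0$. The difference $U-U'$ is the sum of $-2\langle Y,X-X'\rangle$ and a function of $(X,X')$. By (2.4),

$$2\mathbb EU^2\ge\mathbb E(U-U')^2\ge4\,\mathbb E\langle\Sigma_2(X-X'),X-X'\rangle=8M(2).$$

So the left side of (4.2) is at least $4M(2)$. □

**Corollary 4.2.** *Suppose that $n^\gamma\,\mathbb E\|\theta-\hat\theta\|_n^2\to c\sigma^{2\gamma}$ for every $\sigma>0$, with fixed $c,\gamma>0$. Then for $0<\sigma_1<\sigma_2$,*

$$\liminf_{n\to\infty}\ \sup_{\sigma_1\le\sigma\le\sigma_2}\frac{n^{1+\gamma}V_n(\sigma)}{\sigma^{2+2\gamma}}\ge4c\,(\gamma-1+2^{-\gamma}).$$

*Under (R) the bound is $\sqrt2-1=2\kappa^2$, and $\Pi^*$ attains it.*

*Proof.* Take $Y=(\theta(t_i))_{i\le n}$ and $t=\sigma^{-2}$. Then $V(t)=n^2V_n(\sigma)$ and $n^{\gamma-1}M(t)\to ct^{-\gamma}$. Integrate (4.1) over $[a,b]=[\sigma_2^{-2},\sigma_1^{-2}]$ and use (2.2). Since $M$ is monotone, dominated convergence gives

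$$\liminf\int_a^bn^{\gamma-1}V(t)\,dt\ge4c\,(\gamma-1+2^{-\gamma})\int_a^bt^{-\gamma-1}dt.$$

This implies the bound. Under (R) we have $c=\gamma=1/2$, and Theorem 3.4 gives the last assertion. □

### 4.2 The order of the width at a single noise level

**Theorem 4.3.** *Assume (R), and let $\sigma>0$ and $\alpha\in(0,1)$. Then $\mathbb P(w_n(\alpha)<c_n)\to0$ whenever $c_n=o(n^{-1})$. If (C$_K$) also holds for some $K$, the same is true whenever $c_n=o(n^{-1/2})$.*

*Proof.* Let $\varphi=\varphi_n$ be measurable and put $\ell(y,x)=|y-m(x)|^2-\varphi(x)$. As at the end of the proof of Theorem 3.1, it suffices to show that

$$\pi_n=\mathbb P(|\ell(Y,X)|\le x_n)\to0,\qquad x_n=Cn^{3/4}c_n.$$

Let $\beta$ be an independent uniform variable on $(0,1)$, let $Z$ be an observation with precision $\beta$, and put $D=(X+X',\beta,Z)$. Given $D$, draw an independent copy $Y'$ of $Y$, and set $\Delta=Y-Y'$. By (2.4), $\eta$ is independent of $(Y,Y',D)$.

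The vectors $X,X'$ are conditionally i.i.d. given $Y$, and $Y,Y'$ are conditionally i.i.d. given $(D,\eta)$. Two applications of Jensen's inequality show that $|\ell|\le x_n$ holds at all four pairs with probability at least $\pi_n^4$. The alternating sum of the four values is $-2Q$, where $Q=\langle\Delta,m(X)-m(X')\rangle$. Hence

$$\pi_n^4\le\mathbb P(|Q|\le2x_n).$$

Condition on $(Y,Y',D)$, with $\Delta\neq0$, and on the part of $\eta$ orthogonal to $\Delta$. The remaining coordinate of $\eta$ has a density bounded by one. In this coordinate $Q$ is nondecreasing, with derivative $\langle(\Sigma(X)+\Sigma(X'))\Delta,\Delta\rangle/|\Delta|$. The set where $|Q|\le2x_n$ and the derivative exceeds $b$ has length at most $4x_n/b$. So for every $b>0$,

$$\pi_n^4\le\frac{4x_n}b+\mathbb P\big(\langle\Sigma(X)\Delta,\Delta\rangle\le b|\Delta|\big).\tag{4.3}$$

Write $\Delta=e-e'$ with $e=Y-\mathbb E(Y\mid D)$. By (2.2), $\mathbb E\langle e,e'\rangle^2=M(2)-M(3)=O(\sqrt n)$. By (R), both $|e|^2/\sqrt n$ and $|e'|^2/\sqrt n$ equal $(2\sigma\sqrt{2+\beta})^{-1}+o_{\mathbb P}(1)$. Hence $|\Delta|^2\ge\sqrt n/(2\sigma)$ with probability tending to one.

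Choose $\lambda_n$ with $\sqrt n\,c_n=o(\lambda_n)$, such that $\lambda_n=o(n^{-1/2})$ in the first case and $\lambda_n=o(1)$ in the second. Let $P$ be the spectral projection of $\Sigma(X)$ for the eigenvalues below $\lambda_n$. Since $(Y',X)$ has the law of $(Y,X)$,

$$\mathbb E|P\Delta|^2\le4\,\mathbb E\operatorname{tr}P\Sigma(X).$$

In the first case this is at most $4n\lambda_n=o(\sqrt n)$. In the second case, let $P_k$ be the projection on the $k$ leading eigenvectors of $S$. The sum of the $n-k$ smallest eigenvalues of $\Sigma$ is at most $\operatorname{tr}(I-P_k)\Sigma$, and $\mathbb E\Sigma\le KS$. Thus

$$\mathbb E\operatorname{tr}P\Sigma(X)\le k\lambda_n+K\operatorname{tr}(I-P_k)S\le k\lambda_n+Cn/k.$$

Letting $k/\sqrt n\to\infty$ slowly, we again get $o(\sqrt n)$.

In both cases, with probability tending to one,

$$\langle\Sigma(X)\Delta,\Delta\rangle\ge\lambda_n(|\Delta|^2-|P\Delta|^2)>c\lambda_nn^{1/4}|\Delta|$$

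for some $c>0$. Taking $b=c\lambda_nn^{1/4}$ in (4.3) gives $\pi_n\to0$. □

### 4.3 Priors with very thin annuli

The first bound of Theorem 4.3 is sharp up to a logarithm. The idea is to let the Bayes risk fall in many small, abrupt steps. The variance required by Corollary 4.2 is then confined to the noise levels at which a step occurs.

**Theorem 4.4.** *There is a sequence of priors satisfying (R) such that, for Lebesgue almost every $\sigma>0$ and every $\alpha\in(0,1)$,*

$$V_n(\sigma)=O(n^{-5/2}\log^2n),\qquad w_n(\alpha)=O_{\mathbb P}(n^{-1}\log n).$$

*Proof.* Here we do not divide the data by $\sigma$. For large $n$ put

$$J=\lfloor\log n\rfloor,\qquad d=\lfloor n/J^2\rfloor,\qquad E=\frac{\sqrt n}{2J},\qquad a^2=E/d,\qquad\sigma_j=j/J.$$

Let $\nu$ be the uniform law on $\{-a,a\}^d$. For each $j=1,\dots,J^2$, draw a list of $N_j=\lceil\exp(E/(2\sigma_j^2))\rceil$ independent vectors from $\nu$. Take $J^2$ disjoint groups of $d$ design points. Under the prior, the values of $\theta$ on group $j$ form a uniformly chosen member of list $j$, independently for different $j$. Set $\theta=0$ at $0$ and at the other design points, and interpolate linearly.

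Let $m_j$ and $L_j$ be the posterior mean and its squared error on group $j$. Given the lists, put $M^j=\mathbb EL_j$ and $V^j=\mathbb E\operatorname{Var}(L_j\mid X)$. Call a quantity *negligible* if it is $O(n^{-q})$ for every $q$, uniformly in $j$.

By Borel–Cantelli, almost every $\sigma$ satisfies $\min_j|\sigma-\sigma_j|>J^{-3}$ for all large $J$. Fix such a $\sigma$ and put $R=E/(2\sigma^2)$. Then $|\log N_j-R|\ge2n^{1/3}$ for all $j$ and large $n$.

Let $p(x\mid y)$ be the density of $N(y,\sigma^2I)$ on $\mathbb R^d$ and $p_\nu$ its mixture over $\nu$. Define

$$\iota(y,x)=\log\frac{p(x\mid y)}{p_\nu(x)}=\sum_{i=1}^d\Big(\frac{x_iy_i}{\sigma^2}-\log\cosh\frac{ax_i}{\sigma^2}\Big).$$

We have $\log\cosh u=u^2/2+O(u^4)$ and $da^4=O(1)$. So for $Y\sim\nu$ and $X=Y+\sigma\xi$, all $L^q$-norms of $\iota(Y,X)-R$ are $O(n^{1/4})$. Hence $\mathbb P(|\iota-R|\ge n^{1/3})$ is negligible.

Suppose that $\sigma_j>\sigma$, so that $\log N_j\le R-2n^{1/3}$. Averaged over the list, the true member has $\iota>R-n^{1/3}$ except with negligible probability. By Markov's inequality, some other member does so with probability at most $N_j\exp(-R+n^{1/3})$, which is negligible. The true member can thus be identified with negligible error probability. As $L_j\le4E$, the averages of $M^j$ and $V^j$ over the list are negligible.

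Suppose that $\sigma_j<\sigma$, so that $\log N_j\ge R+2n^{1/3}$. Let $y_1,\dots,y_{N_j}$ be the list and let $|F|\le1$. Split $p(x\mid y)$ according to whether $\iota(y,x)\le R+n^{1/3}$, and bound the fluctuation of the truncated part by its standard deviation. This gives

$$\mathbb E\int\Big|\frac1{N_j}\sum_lF(y_l)p(x\mid y_l)-\int F(y)p(x\mid y)\,\nu(dy)\Big|dx\le2\,\mathbb P(\iota>R+n^{1/3})+\Big(\frac{e^{R+n^{1/3}}}{N_j}\Big)^{1/2},$$

which is negligible. Apply this to $F=1$ and to the monomials of degrees one and two in $y/a$. It follows that the law of the data and the first two posterior moments differ negligibly, in mean, from those for the prior $\nu$.

Since $|Y|^2=E$ on the group, we have

$$\mathbb E(L_j\mid X)=E-|m_j|^2,\qquad\operatorname{Var}(L_j\mid X)=4\langle\Sigma m_j,m_j\rangle,$$

with $\Sigma$ the posterior covariance of the group. These are polynomials of bounded degree in those moments, with $O(n^2)$ terms. So $M^j$ and $V^j$ also differ negligibly, in mean, from their values under $\nu$. Under $\nu$ the posterior mean has coordinates $a\tanh(aX_i/\sigma^2)$, and $\Sigma\le a^2I$. Hence $\mathbb E|m_j|^2=O(da^4)=O(1)$, and those values are $E-O(1)$ and $O(a^2)$.

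By Markov's inequality, Borel–Cantelli and Fubini's theorem, we can fix the lists so that for almost every $\sigma$ and all large $n$, uniformly in $j$,

$$\begin{aligned}&M^j+V^j\le1/n&&\text{if }\sigma_j>\sigma,\\&M^j=E-O(1),\quad V^j=O(J/\sqrt n)&&\text{if }\sigma_j<\sigma.\end{aligned}\tag{4.4}$$

There are $\sigma J+O(1)$ indices of the second kind. So $n^2V_n(\sigma)=\sum V^j=O(J^2/\sqrt n)$, as claimed.

To verify (R) at an arbitrary $\sigma$, choose $\sigma'<\sigma<\sigma''$ for which (4.4) holds. Each $M^j$ is nondecreasing in $\sigma$ and at most $E$. If $\sigma_j<\sigma'$, then $\mathbb E|m_j|^2=E-M^j=O(1)$, and hence $\mathbb E|L_j-E|\le3\sqrt E\,\mathbb E|m_j|=o(E)$. If $\sigma_j>\sigma''$, then $\mathbb EL_j\le1/n$. At most $(\sigma''-\sigma')J+1$ groups remain. Therefore

$$\limsup\mathbb E\Big|n^{-1/2}\sum L_j-\sigma/2\Big|\le\sigma''-\sigma',$$

which can be made arbitrarily small.

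Finally, take $r^2=\mathbb E(\|\theta-\hat\theta\|_n^2\mid X)$. Chebyshev's inequality gives

$$w_n(\alpha)\le r^{-1}\big(\operatorname{Var}(\|\theta-\hat\theta\|_n^2\mid X)/\alpha\big)^{1/2}.$$

By (R), $r^{-1}=O_{\mathbb P}(n^{1/4})$, and the bound on the width follows. □

Theorem 4.4 shows that the covariance condition cannot be omitted from Theorem 3.1, and that the interval in Corollary 4.2 cannot be replaced by a single noise level.

## References

Barbier, J. and Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Related Fields* **174**, 1133–1185.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864–1903.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366–389.

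Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* **21**, 903–923.

Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.* **27**, 1119–1140.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51**, 1261–1282.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* **14**, 323–330.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39**, 752–772.

Koumpis, N. P. and Kalogerias, D. S. (2021). Uncertainty principles in risk-aware statistical estimation. arXiv:2104.14283.

Payaró, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* **55**, 3613–3628.

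Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* **56**, 2307–2359.

Shannon, C. E. (1948). A mathematical theory of communication. *Bell System Tech. J.* **27**, 379–423, 623–656.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

Van Zanten, J. H. (2010). On Brownian motion as a prior for nonparametric regression. Revised version, February 4, 2010.
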